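# Likelihood Ratio Inference with the Undersmoothed Higher Order Spline Highly Adaptive Lasso: A Wilks Inequality for All Linear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider inference for a $d$-variate function $Q_0$ of bounded $k$-th order sectional variation, with $d$ and $k\ge1$ fixed. The model is a correctly specified least squares, logistic, Poisson or censored hazard regression, with sub-exponential outcomes and a design density bounded above and below. The highly adaptive lasso (HAL) minimizes the total loss plus $\lambda_n$ times an $L_1$-norm, over tensor product splines with arbitrary knot-points. Let $\mathcal C_n(c)$ be the set of functions whose penalized deviance exceeds the minimum by at most $c$.

Suppose that $\lambda_n\to0$, no faster than a power of $1/\log n$. We prove that for every linear map $\Psi$ into $\mathbb R^q$, the set $\Psi(\mathcal C_n(c))$ covers $\Psi(Q_0)$ with asymptotic probability at least $P(\chi^2_q\le c)$. This holds uniformly over balls of the smoothness class and over all $\Psi$, pathwise differentiable or not. Nothing is assumed about the selected knot-points, and the condition $\lambda_n\to0$ is necessary.

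We also obtain a simultaneous confidence band whose $L^2$-width is $n^{-k/(2k+1)}$ up to logarithmic factors, which is the optimal order. For smooth curve-valued features, such as dose-response and conditional survival curves, a larger penalty gives intervals of root mean square length $n^{-(k+1)/(2k+3)}$ up to logarithmic factors. These are valid outside a set of points of vanishing measure.

## 1 Introduction

Let $Q_0$ be a regression function or a log hazard on $[0,1]^d$. Many features of $Q_0$ for which one wants a confidence interval are not pathwise differentiable. Examples are its value at a point, a dose-response curve at a given dose, and a survival probability at a given covariate value.

The highly adaptive lasso (Benkeser and van der Laan, 2016) is an $L_1$-regularized maximum likelihood estimator over tensor products of splines. Its $L^2$-rate depends on $d$ only through logarithmic factors (Bibaut and van der Laan, 2019; Fang et al., 2021; Ki et al., 2021). Van der Laan (2023) developed its $k$-th order version. He proposed to treat the selected basis functions as a parametric model and to base inference for any feature on that model. His asymptotic normality theorems assume that the selected model approximates $Q_0$ uniformly at a given rate. They also assume that the fit nearly solves the score equations of a model selected from an independent sample.

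Later work likewise passes through a fixed or independent working model (Hou et al., 2026; Rodriguez et al., 2026), or leaves its conditions unverified for data adaptive knot-points (Li et al., 2026). For univariate total variation denoising, Ota et al. (2027) obtain intervals from an exact min-max formula that is special to that problem.

Can the HAL likelihood be used for inference on any feature, with no conditions on what the lasso selects? We show that it can, if one inverts the likelihood ratio. Let $\mathcal C_n(c)$ be the set of functions whose penalized deviance is within $c$ of the minimum. For $k\ge1$, under Assumptions A1–A3 and for deterministic penalties in the range (2) below, we prove the following.

1. **Coverage for all linear features.** If $\lambda_n\to0$, then $\Psi(\mathcal C_n(c))$ has asymptotic coverage at least $P(\chi_q^2\le c)$, uniformly over all linear $\Psi$ into $\mathbb R^q$ (Theorem 2). The choice $\lambda_n=1/\log n$ works for every $d$, $k$ and loss that we consider. No influence curve, standard error or bound on the variation norm is needed.
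2. **Width.** The set $\mathcal C_n(c)$ lies between two functions whose $L^2$-distance is $n^{-k/(2k+1)}\lambda_n^{-1/(2k+1)}$, up to logarithmic factors (Theorem 3).
3. **Nonlinear features.** Coverage extends to smooth curves (Theorem 4). It holds at every point if $\lambda_n\to0$, and outside a set of vanishing measure if $\lambda_n=o(n^{1/(2k+3)})$. The second range reaches the rate $n^{-(k+1)/(2k+3)}$ of van der Laan (2023), up to logarithmic factors.
4. **Sharpness.** The critical value cannot be lowered for $q=1$, the condition $\lambda_n\to0$ cannot be dropped, and intervals that are uniformly valid at a given point cannot be of smaller order than $n^{-k/(2k+1)}$ (Theorem 5).

Likelihood ratio inference in infinite dimensional models is available for pathwise differentiable parameters (Murphy and van der Vaart, 1997), monotone functions (Banerjee and Wellner, 2001), deterministic sieves (Chen and Liao, 2014) and quadratic penalties (Shang and Cheng, 2013; Spokoiny, 2017). Han et al. (2022) treat convex constraints in the Gaussian sequence model. In Gaussian models with a known smoothness bound, affine estimators tailored to one linear feature give nearly optimal intervals (Donoho, 1994). None of these results covers the HAL likelihood, whose penalty has no quadratic expansion.

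### 1.1 Organization of article

Section 2 defines the estimation problem, gives examples and outlines the proof. Section 3 collects approximation bounds. Section 4 studies a Gaussian version of the problem, and Section 5 shows that it approximates the whole likelihood ratio process. Sections 6 to 9 prove the four results above in order. Section 10 concludes. The Appendix proves a coupling lemma.

## 2 The HAL likelihood ratio; key examples; and overview of the proof

### 2.1 The smoothness class

Fix $d\ge1$ and $k\ge1$, and put $s=2k+1$. The univariate basis functions are $x^j/j!$ for $0\le j<k$, and $(x-u)_+^k/k!$ for $u\in[0,1]$. We index them by a compact set $\mathcal U_1$ consisting of $[0,1]$ and $k$ isolated points. For $u\in\mathcal U=\mathcal U_1^d$ let $\phi_u(x)=\prod_i\phi_{u_i}(x_i)$.

Let $D^{(k)}$ be the space of functions $Q=\int\phi_u\,d\nu(u)$ with $\nu$ a finite signed measure. Let $V(Q)$ be the smallest total variation of such a $\nu$. This is the spline representation of van der Laan (2023), and $V$ is his $k$-th order sectional variation norm. Each $Q$ is bounded by $V(Q)$ and is $V(Q)$-Lipschitz in each coordinate. The balls $\{V\le M\}$ are compact in supremum norm.

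### 2.2 The loss function and assumptions

We observe i.i.d. copies $O_1,\dots,O_n$ of $O\sim P_0$, with empirical measure $P_n$. Each observation determines a positive measure $\mu_O$ and a signed measure $\zeta_O$ on $[0,1]^d$. The loss is
$$L(Q)(O)=\int b(Q)\,d\mu_O-\int Q\,d\zeta_O, \tag{1}$$
where $b\in C^3(\mathbb R)$ and $b''>0$. The score in direction $h$ is $S(h)=\int h\,d\zeta_O-\int h\,b'(Q_0)\,d\mu_O$.

**Assumption A1:** $V(Q_0)\le M$.

**Assumption A2:** $\mu_O$ has mass at most 1, and $E\mu_O$ has a Lebesgue density $p_0$ with values in $[1/M,M]$. The total variation $|\zeta_O|$ satisfies $E\exp(|\zeta_O|/M)\le2$.

**Assumption A3:** For bounded measurable $h$, $ES(h)=0$ and $ES(h)^2=E\int h^2b''(Q_0)\,d\mu_O$.

Let $\mathcal M_M$ be the set of distributions satisfying A1–A3. Put $a=p_0\,b''(Q_0)$, $\langle g,h\rangle=\int gh\,a\,dx$ and $\|h\|^2=\langle h,h\rangle$. This norm is equivalent to that of $L^2(dx)$.

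**Least squares, logistic and Poisson regression:** Take $O=(X,Y)$, $\mu_O=\delta_X$ and $\zeta_O=Y\delta_X$, with $b(t)$ equal to $t^2/2$, $\log(1+e^t)$ or $e^t$. A3 says that $Y$ has conditional mean $b'(Q_0)$ and conditional variance $b''(Q_0)$. For least squares this means unit variance, but the errors need not be Gaussian.

**Conditional hazard under right censoring:** Let $\tilde T\le1$ be the follow-up time, $\Delta$ the event indicator and $X\in[0,1]^{d-1}$ the covariate. Take $b=\exp$ and $\zeta_O=\Delta\delta_{(X,\tilde T)}$, and let $\mu_O$ be length measure on $\{X\}\times[0,\tilde T]$. Suppose that the hazard is $e^{Q_0}$ and censoring is conditionally independent. Then $S(h)$ is a counting process martingale integral, and A3 holds.

### 2.3 The likelihood ratio

The HAL-MLE minimizes $F_n(Q)=nP_nL(Q)+\lambda V(Q)$ over $D^{(k)}$. Define
$$\Lambda_n(Q)=2\{F_n(Q)-\inf F_n\},\qquad \mathcal C_n(c)=\{Q\in D^{(k)}:\Lambda_n(Q)\le c\}.$$
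The set $\mathcal C_n(c)$ is convex, and the confidence set for a feature $\Psi(Q_0)$ is its image $\Psi(\mathcal C_n(c))$. Throughout, $\lambda=\lambda_n$ is deterministic and, for a fixed $A$,
$$(\log n)^{-A}\le\lambda\le n^{1/(2k+3)}. \tag{2}$$

**Conventions:** Constants $C$ depend only on $d,k,b,M,A$. We write $x\lesssim y$ if $x\le(\log n)^Cy$ for large $n$. "With high probability" means with probability tending to one uniformly over $\mathcal M_M$. Coverage probabilities are inner probabilities where measurability is in doubt.

We use the scales
$$\tau=\lambda/\sqrt n,\qquad J=\tau^{-2/s},\qquad B=J/\tau,\qquad N=n^{\eta}B^{2/s},\qquad \eta=1/200.$$
Here $J$ is the effective number of knot-points, $B$ will bound the variation norm of the rescaled error, and $N$ is a truncation level. By (2), $\lambda\le J$. We also have $BN^{-s/2}\le n^{-\eta}$, $BN^{-k}\le\sqrt N$, $B\lesssim n^{5/6}$, and
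$$NJ(1+\lambda)\lesssim n^{8/9+\eta},\qquad NB^{2/(s+1)}\lesssim n^{35/36+\eta},\qquad N^2(1+\lambda)^2/J\lesssim n^{13/15+2\eta}. \tag{3}$$
To check these, note that the exponents of $n$ in $(J,B,n^{-\eta}N)$ are $(\frac1s,\frac{s+2}{2s},\frac{s+2}{s^2})$ at $\lambda=1$, and $(\frac1{s+2},\frac12,\frac1s)$ at $\lambda=n^{1/(s+2)}$. They vary linearly in between and are largest for $s=3$. Values $\lambda<1$ cost only logarithmic factors.

### 2.4 An overview of the proof

Write $Q=Q_0+g/\sqrt n$. The penalty $\lambda V(Q)$ differs from the even function $\tau V(g)$ by at most $\lambda M$, uniformly in $g$. With a Gaussian likelihood and an even penalty, the fit is an odd function of the noise. The likelihood ratio statistic is then at most the squared distance from the noise to the zero set of an odd map. Gromov's waist inequality bounds that squared distance by $\chi^2_q$.

Two difficulties remain. First, the minimized criterion is of order $J$, a power of $n$, whereas the likelihood ratio must be approximated to within $o(1)$. For $k=1$ this involves about $n^{5/9}$ scores, too many for a Gaussian coupling with vanishing Euclidean error. We use a coupling whose error is small in each direction.

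Second, the dictionary contains arbitrarily narrow spikes, so the intervals could be wide. We show that most small boxes contain no knot-point and satisfy the lasso optimality conditions with a margin. Spikes in such boxes are expensive.

## 3 Finite dimensional approximation of the smoothness class

On $[0,1]$, consider the $L^2(dx)$-projections onto piecewise polynomials of degree at most $k$ on the dyadic intervals of length $2^{-j}$. Let $\Delta_0$ be the projection for $j=0$, and let $\Delta_j$ be the difference of the projections for $j$ and $j-1$. For $\mathbf j=(j_1,\dots,j_d)$ put $\Delta_{\mathbf j}=\bigotimes_i\Delta_{j_i}$ and $|\mathbf j|=\sum_i j_i$. Let
$$\Pi_K=\sum_{2^{|\mathbf j|}\le K}\Delta_{\mathbf j},\qquad \mathcal E_K=\text{range of }\Pi_K,\qquad \rho_{K,u}=\phi_u-\Pi_K\phi_u.$$
These are standard sparse grid spaces (Bungartz and Griebel, 2004).

**Lemma 1.** *For $1\le K\le n$, the space $\mathcal E_K$ has dimension $\lesssim K$ and an $L^2(dx)$-orthonormal basis $(e_i)$ with $\sup_x\sum_i|e_i(x)|\lesssim\sqrt K$. In particular $\|\Pi_Kh\|_\infty\lesssim\sqrt K\|h\|$ for $h\in L^2$. For $g\in D^{(k)}$,*
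$$\|g-\Pi_Kg\|\lesssim K^{-s/2}V(g),\qquad \|g-\Pi_Kg\|_\infty\lesssim K^{-k}V(g). \tag{4}$$

**Proof:** The range of $\Delta_{\mathbf j}$ has an orthonormal basis of $O(2^{|\mathbf j|})$ functions. Each is bounded by $C2^{|\mathbf j|/2}$, and at most $C$ of them are nonzero at any point. This gives the first statements.

In one dimension and for $j\ge1$, $\Delta_j\phi_u$ vanishes on every dyadic interval of length $2^{1-j}$ whose interior does not contain $u$. On the remaining interval $\phi_u$, and hence $\Delta_j\phi_u$, is $O(2^{-jk})$. Therefore $\|\Delta_{\mathbf j}\phi_u\|_\infty\le C2^{-k|\mathbf j|}$ and $\|\Delta_{\mathbf j}\phi_u\|\le C2^{-s|\mathbf j|/2}$. Sum over $2^{|\mathbf j|}>K$ and integrate over $u$. $\Box$

The map $u\mapsto\rho_{K,u}$ is Lipschitz in supremum norm, with a constant polynomial in $n$. Each supremum over $u$ below therefore reduces to a union bound over a net of polynomial size, at the cost of a logarithmic factor.

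## 4 The Gaussian version of the problem

Let $\mathcal H=\mathcal E_N+a^{-1}\mathcal E_N$, and let $\pi$ be the projection onto $\mathcal H$ for $\langle\cdot,\cdot\rangle$. By (4),
$$\|g-\pi g\|\lesssim n^{-\eta}V(g)/B. \tag{5}$$
Put $g_0=\sqrt n\,Q_0$. For $z\in\mathcal H$ and $g\in D^{(k)}$ define
$$G_z(g)=\tfrac12\|\pi g\|^2-\langle z,g\rangle+\tau V(g_0+g),\qquad \Lambda_z(g)=2\{G_z(g)-\inf G_z\}.$$
A minimizer $g_z$ exists by compactness, and its projection $f(z)=\pi g_z$ is unique. With $r(z)=z-f(z)$, the necessary and sufficient optimality conditions are
$$\sup_u|\langle r(z),\phi_u\rangle|\le\tau,\qquad \langle r(z),g_0+g_z\rangle=\tau V(g_0+g_z). \tag{6}$$
Expanding the square gives
$$\Lambda_z(g)=\|\pi g-f(z)\|^2+2\{\tau V(g_0+g)-\langle r(z),g_0+g\rangle\}, \tag{7}$$
and both terms are nonnegative. A superscript $\circ$ denotes the same objects with $g_0$ replaced by 0 in $G_z$.

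**Lemma 2.** *For all $z,z'\in\mathcal H$ and $g,v\in D^{(k)}$:*

- *(a) $\Lambda_z(g+v)\le(\Lambda_z(g)^{1/2}+\|v\|)^2+4\tau V(v)$.*
- *(b) $\Lambda_z(g_{z'})\le\|z-z'\|^2$.*
- *(c) $\|f(z)-f(z')\|^2\le\langle z-z',f(z)-f(z')\rangle$, so that $f$ is monotone and 1-Lipschitz.*
- *(d) $|\Lambda_z-\Lambda_z^\circ|\le4\lambda M$ and $\|f(z)-f^\circ(z)\|^2\le4\lambda M$. The map $f^\circ$ is odd.*

**Proof:** Part (a) follows from (6) and (7). For (b), we have for every $g$
$$G_z(g_{z'})-G_z(g)\le-\tfrac12\|\pi g-f(z')\|^2+\langle z-z',\pi g-f(z')\rangle\le\tfrac12\|z-z'\|^2.$$
For (c), apply (7) to both terms of $\Lambda_z(g_{z'})+\Lambda_{z'}(g_z)=2\langle z-z',f(z)-f(z')\rangle$. For (d), note that $|G_z-G_z^\circ|\le\tau V(g_0)\le\lambda M$, and apply (7) at $g_z^\circ$. Finally, $G^\circ_{-z}(-g)=G^\circ_z(g)$. $\Box$

Let $Z$ be a standard Gaussian vector in $\mathcal H$, and let $\mathcal N=\{g:\Lambda_Z(g)\le\log^2n\}$.

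**Lemma 3.** *For large $n$, with probability at least $1-n^{-2}$, every $g\in\mathcal N$ satisfies*
$$V(g)\lesssim B,\qquad\|g\|^2\lesssim J,\qquad\|g-f(Z)\|\lesssim1,\qquad\|g\|_\infty^2\lesssim N(1+\lambda). \tag{8}$$
*Moreover $E\langle Z,f(Z)\rangle\lesssim J$.*

**Proof:** For a given $K\le N$, Gaussian tail bounds and Lemma 1 show that, with probability at least $1-n^{-3}$,
$$|\langle Z,\Pi_Kg\rangle|\lesssim\sqrt K\|g\|\ \text{ for all }g,\qquad \sup_u|\langle Z,\rho_{K,u}\rangle|\lesssim K^{-s/2}. \tag{9}$$
Take $K=J(\log n)^p$, with $p$ so large that the supremum is at most $\tau/4$. Together with (5) this gives
$$|\langle Z,g\rangle|\le\gamma\|\pi g\|+\tfrac12\tau V(g),\qquad\gamma\lesssim\sqrt J.$$
For $g\in\mathcal N$ we have $G_Z(g)\le G_Z(0)+\log^2n$, and therefore
$$\tfrac12\|\pi g\|^2-\gamma\|\pi g\|+\tfrac12\tau V(g)\le2\lambda M+\log^2n.$$
Since $\lambda\le J$, the first three bounds in (8) follow, using (5) and (7). So does $\langle Z,f(Z)\rangle\lesssim J$ on this event. Off the event we use $\|f(Z)\|\le\|Z\|+2\sqrt{\lambda M}$ and the Cauchy–Schwarz inequality. This bounds the expectation.

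The coefficients $\int e_if^\circ(Z)\,dx$ are odd $C$-Lipschitz functions of $Z$. By Gaussian concentration they are all $\lesssim1$ with probability at least $1-n^{-3}$, and then $\|\Pi_Nf^\circ(Z)\|_\infty\lesssim\sqrt N$. Write
$$g=\Pi_Nf^\circ(Z)+\Pi_N\{g-f^\circ(Z)\}+(g-\Pi_Ng).$$
By Lemmas 1 and 2(d), the second term is $\lesssim\sqrt{N(1+\lambda)}$ in supremum norm. The third is $\lesssim BN^{-k}\le\sqrt N$. $\Box$

The use of Lipschitz dependence on the noise for convex least squares is familiar from Chatterjee (2014) and Bellec et al. (2017). We also need the waist inequality of Gromov (2003), in the form for odd maps given by Akopyan and Karasev (2020, Theorem 4.2).

**Waist inequality:** *If $Z$ is standard Gaussian in $\mathbb R^D$ and $F:\mathbb R^D\to\mathbb R^q$ is continuous and odd, then $P\{\operatorname{dist}(Z,F^{-1}(0))^2>t\}\le P(\chi_q^2>t)$ for all $t>0$.*

For $D\le q$ this is immediate from $F(0)=0$.

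**Lemma 4.** *Let $\Psi:D^{(k)}\to\mathbb R^q$ be linear, and put $T^\circ(z)=\inf\{\Lambda_z^\circ(g):\Psi(g)=0\}$. Then $P(T^\circ(Z)>t)\le P(\chi^2_q>t)$ for all $t>0$.*

**Proof:** The criterion $G_z^\circ(g)$ is a continuous function of $(\pi g,V(g))$, which lies in a finite dimensional space. Hence there is a sequence $h_1,h_2,\dots$ with two properties, for all $z$. The infimum of $G_z^\circ$ over the sequence equals that over $D^{(k)}$. The infimum over its members in $\ker\Psi$ equals that over $\ker\Psi$.

Restrict $G_z^\circ$ to the span of $h_1,\dots,h_m$, and add a positive definite quadratic form that is at most $1/m$ at each of these functions. The corresponding statistic $T_m(z)$ converges to $T^\circ(z)$ for every $z$. The new criterion has a unique minimizer $g_z^m$, which is continuous and odd in $z$.

The proof of Lemma 2(b) applies to the new criterion, because it uses only that the criterion minus $\frac12\|\pi g\|^2$ is convex. Thus $T_m(z)\le\|z-z'\|^2$ whenever $\Psi(g^m_{z'})=0$. Apply the waist inequality to $z\mapsto\Psi(g_z^m)$, and let $m\to\infty$ using Fatou's lemma. $\Box$

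## 5 Uniform Gaussian approximation of the likelihood ratio process

The next lemma is proved in the Appendix. It uses the martingale method of Eldan et al. (2020), with an operator norm bound in place of their trace bound.

**Lemma 5.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. in $\mathbb R^D$, $D\le n$, with mean zero and identity covariance. Suppose that $E|\xi_1|^{2p}\le c_p\beta^{2p}$ for every integer $p\ge1$. There are a coupling with a standard Gaussian vector $Z$ and an event $\Omega$ such that, for all unit vectors $h$ and all $t>0$,*
$$P\Big\{\Omega,\ \Big|h^\top\Big(n^{-1/2}\sum_i\xi_i-Z\Big)\Big|>t\,n^{\eta-1/2}\beta\Big\}\le2e^{-t^2/2}.$$
*Here $P(\Omega)\to1$ at a rate depending only on $(c_p)$.*

We also use the matrix Bernstein inequality (Tropp, 2012). If $X_i$ are independent centered symmetric $D\times D$ matrices with $\|X_i\|_{op}\le R$ and $\|\sum EX_i^2\|_{op}\le\sigma^2$, then
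$$P\Big(\Big\|\sum X_i\Big\|_{op}>t\Big)\le2D\exp\{-t^2/(2\sigma^2+2Rt/3)\}.$$

**Theorem 1 (Gaussian approximation).** *Assume A1–A3 and (2). There is a sequence $\epsilon_n\to0$, depending only on $d,k,b,M,A$, with the following property. The data and $Z$ can be coupled so that, with probability at least $1-\epsilon_n$, (8) holds and*
$$\sup_{g\in D^{(k)}}\Big|\min\{\Lambda_n(Q_0+g/\sqrt n),\log^2n\}-\min\{\Lambda_Z(g),\log^2n\}\Big|\le\epsilon_n. \tag{10}$$

**Proof:** All bounds below hold with high probability.

**The empirical information:** Put $\langle g,v\rangle_n=P_n\int gv\,b''(Q_0)\,d\mu_O$, with seminorm $\|\cdot\|_n$. For $u,u'\in\mathcal U$, form the vector of functions
$$\mathbf e=\big((e_i),\,N^{s/2}\rho_{N,u},\,N^{s/2}\rho_{N,u'}\big),$$
where $(e_i)$ is the basis of $\mathcal E_N$. By Lemma 1, $|\mathbf e(x)|^2\lesssim N$ and the population Gram matrix of $\mathbf e$ has norm $\lesssim1$. By the matrix Bernstein inequality, the empirical Gram matrix differs from it by $\lesssim\sqrt{N/n}$ in operator norm, uniformly in $u,u'$.

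Write $g=\Pi_Ng+\int\rho_{N,u}\,d\nu(u)$, and similarly for $v$. Bilinearity gives, for all $g,v\in D^{(k)}$,
$$|\langle g,v\rangle_n-\langle g,v\rangle|\lesssim\sqrt{N/n}\,\{\|g\|+N^{-s/2}V(g)\}\{\|v\|+N^{-s/2}V(v)\}. \tag{11}$$

**The score:** Let $\xi$ be the vector of scores of a basis of $\mathcal E_N$ that is orthonormal for $\langle\cdot,\cdot\rangle$. By A3 it has mean zero and identity covariance. By Lemma 1, $|\xi|\lesssim\sqrt N(1+|\zeta_O|)$. Lemma 5 therefore applies with $\beta\lesssim\sqrt N$. It provides the component of $Z$ in $\mathcal E_N$, and we draw the orthogonal component independently.

Put $\mathbb D(h)=\sqrt nP_nS(h)-\langle Z,h\rangle$. For any fixed collection of polynomially many $h\in\mathcal E_N$, a union bound gives $|\mathbb D(h)|\lesssim n^\eta\sqrt{N/n}\,\|h\|$.

Take $K=B^{2/(s+1)}$, so that $BK^{-s/2}=\sqrt K$. Apply the last bound to the $e_i$, and to $(\Pi_N-\Pi_K)\phi_u$ for $u$ in a net. If $\|v\|\lesssim1$ and $V(v)\lesssim B$, we obtain
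$$|\mathbb D(\Pi_Nv)|\le|\mathbb D(\Pi_Kv)|+V(v)\sup_u|\mathbb D((\Pi_N-\Pi_K)\phi_u)|\lesssim n^\eta\sqrt{NK/n}.$$
By (3), this is $\lesssim n^{3\eta/2-1/72}\le n^{-\eta}$.

For the remainder, apply Bernstein's inequality after truncating $|\zeta_O|$ at $\log^2n$. It gives
$$\sup_u|\sqrt nP_nS(\rho_{N,u})|\lesssim N^{-s/2}+N^{-k}n^{-1/2}\lesssim N^{-s/2}.$$
By (9), $\langle Z,\rho_{N,u}\rangle$ obeys the same bound. Since $BN^{-s/2}\le n^{-\eta}$, we conclude that
$$|\mathbb D(v)|\lesssim n^{-\eta}\quad\text{uniformly over }\|v\|\lesssim1,\ V(v)\lesssim B. \tag{12}$$

**Taylor expansion around the Gaussian fit:** Let $g\in\mathcal N$, $v=g-g_Z$ and $g^t=g_Z+tv$ for $t\in[0,1]$. By convexity $g^t\in\mathcal N$. By (8) and (11), $\|v\|\lesssim1$, $V(v)\lesssim B$, $\|v\|_n\lesssim1$ and $\|g^t\|_n\lesssim\sqrt J$. Also $\|g^t\|_\infty/\sqrt n\to0$. Hence
$$\frac d{dt}\,nP_nL(Q_0+g^t/\sqrt n)=\langle g^t,v\rangle_n-\sqrt nP_nS(v)+O\big(n^{-1/2}\|g^t\|_\infty\|g^t\|_n\|v\|_n\big).$$
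The derivative of the smooth part of $G_Z(g^t)$ is $\langle\pi g^t,\pi v\rangle-\langle Z,v\rangle$. By (5), (8), (11) and (12), the two derivatives differ by
$$\lesssim\sqrt{NJ(1+\lambda)/n}+n^{-\eta},$$
which tends to zero polynomially by (3). The two penalties are identical. Thus the function
$$\tilde\Lambda(g)=2\{F_n(Q_0+g/\sqrt n)-F_n(Q_0+g_Z/\sqrt n)\}$$
satisfies $|\tilde\Lambda-\Lambda_Z|\le\epsilon$ on $\mathcal N$, for a deterministic $\epsilon\to0$.

**Extension by convexity:** If $g\notin\mathcal N$, the segment from $g_Z$ to $g$ contains a point where $\Lambda_Z=\log^2n$. Since $\tilde\Lambda$ is convex and vanishes at $g_Z$, it follows that $\tilde\Lambda(g)\ge\log^2n-\epsilon$. Consequently $-\epsilon\le\inf\tilde\Lambda\le0$. As $\Lambda_n(Q_0+g/\sqrt n)=\tilde\Lambda(g)-\inf\tilde\Lambda$, this proves (10). $\Box$

From now on we use this coupling, and we call the event in Theorem 1 the *good event*.

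## 6 A Wilks inequality for all linear features, and a simultaneous confidence band

**Theorem 2.** *Assume (2) and $\lambda_n\to0$. For every $M$, $q$ and $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{P_0\in\mathcal M_M}\ \inf_\Psi\ P\{\Psi(Q_0)\in\Psi(\mathcal C_n(c))\}\ \ge\ P(\chi_q^2\le c),$$
*where $\Psi$ ranges over all linear maps $D^{(k)}\to\mathbb R^q$. Moreover, with high probability,*
$$Q_0(x)\in\{Q(x):Q\in\mathcal C_n(3d\log n)\}\quad\text{for all }x\in[0,1]^d.$$

**Proof:** Fix $t<c$. By Lemmas 4 and 2(d), with probability at least $P(\chi_q^2\le t)$ there is a $g$ with $\Psi(g)=0$ and $\Lambda_Z(g)\le t+4\lambda M+\epsilon_n$. On the good event and for large $n$, the function $Q_0+g/\sqrt n$ then lies in $\mathcal C_n(c)$. None of these bounds depends on $\Psi$. Let $t\uparrow c$.

For the band, apply Lemma 4 with $t=\frac52d\log n$ to evaluation at each point $x'$ of the grid of mesh $1/n$. The probability of any failure is at most $2(n+1)^de^{-t/2}$, which tends to zero. Otherwise each $x'$ has a $g$ with $g(x')=0$ and $\Lambda_Z(g)\le t+1$.

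If $x$ is within $1/n$ of $x'$ in each coordinate, then $|g(x)|\le dV(g)/n\lesssim n^{-1/6}$. Subtract the constant $g(x)$ from $g$. By Lemma 2(a) and (10), this produces an element of $\mathcal C_n(3d\log n)$ that agrees with $Q_0$ at $x$. $\Box$

## 7 Width of the likelihood set

Define
$$\Gamma_n(x)=\sup\{|Q(x)-Q'(x)|:Q,Q'\in\mathcal C_n(3d\log n)\}.$$

**Theorem 3.** *Assume A1–A3 and (2). With high probability,*
$$\Big(\int\Gamma_n(x)^2\,dx\Big)^{1/2}\lesssim\sqrt{J/n}=n^{-k/(2k+1)}\lambda^{-1/(2k+1)}.$$

**Proof:** Let $\Gamma(x)=\sup_{g,g'\in\mathcal N}|g(x)-g'(x)|$. By Theorem 1 it suffices to show that $\int\Gamma^2\lesssim J$ with high probability.

**The fit has few knot-points:** This step is the degrees of freedom argument for the lasso (Zou et al., 2007). By Carathéodory's theorem there is a minimizer of $G_z$ with $g_0+g_z=\sum_{i\le m}\beta_i\phi_{u_i}$ and $V(g_0+g_z)=\sum|\beta_i|$. Choose one with the least number $m=m(z)$ of terms. By (6), $\langle r(z),\phi_{u_i}\rangle=\tau\operatorname{sign}\beta_i$.

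The $\pi\phi_{u_i}$ are linearly independent. Indeed, a relation $\sum c_i\pi\phi_{u_i}=0$ would give $\sum c_i\operatorname{sign}\beta_i=0$. We could then move $\beta$ along $c$, keeping the projection and the $L_1$-norm, until a coefficient vanished.

For small $e$ in the span of the $\pi\phi_{u_i}$, the conditions (6) show that $f(z+e)=f(z)+e$. Where $f$ is differentiable, its Jacobian is thus the identity on a space of dimension $m(z)$. Its quadratic form is nonnegative by Lemma 2(c). Hence $m(z)\le\operatorname{div}f(z)$ almost everywhere. Gaussian integration by parts and Lemma 3 give
$$Em(Z)\le E\langle Z,f(Z)\rangle\lesssim J. \tag{13}$$

**Test functions:** For a dyadic interval $I$, let $I^-$ and $I^+$ be its left and right neighbors of the same length. They are empty at the ends of $[0,1]$. Put $\psi_I=1_{I\cup I^+}-p_I1_{I^-}$. If $I^-$ is nonempty, $p_I$ is the polynomial of degree at most $k$ that makes $\psi_I$ orthogonal to all such polynomials in $L^2(dx)$. By scaling, $|\psi_I|\le C$. For each $u\in\mathcal U_1$, at most four intervals of a given length have $\int\psi_I\phi_u\,dx\ne0$.

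For a dyadic box $R=\prod I_i$ of volume $2^{-\ell}\ge1/N$, put $\psi_R=\bigotimes\psi_{I_i}$ and
$$z_R=\frac{2^{\ell/2}\psi_R}{a\log n},\qquad\omega_R(u)=\langle z_R,\phi_u\rangle=\frac{2^{\ell/2}}{\log n}\int\psi_R\phi_u\,dx.$$
Then $z_R\in\mathcal H$ and $\|z_R\|\le C/\log n$. Call $R$ *free* at $z$ if
$$|\langle r(z),\phi_u\rangle|\le\tau-|\omega_R(u)|\quad\text{for all }u.$$
Suppose that $R$ is free at $Z$ and $g\in\mathcal N$. Let $\nu$ represent $g_0+g$ with least total variation. Then (7) gives
$$\int|\omega_R|\,d|\nu|\le\log^2n. \tag{14}$$

**Most boxes are free:** Consider the restricted problem in which $g_0+g=\int\phi_u\,d\nu$, the measure $\nu$ is carried by the closed set $\{\omega_R=0\}$, and the penalty is $\tau|\nu|(\mathcal U)$. Let $\Omega_R$ be the set of $z$ at which its minimum equals $\inf G_z$.

Replacing $z$ by $z\pm z_R$ changes the restricted criterion by a constant. So if both $z\pm z_R$ lie in $\Omega_R$, one function minimizes $G_{z+z_R}$, $G_{z-z_R}$ and their average $G_z$. Then $r(z\pm z_R)=r(z)\pm z_R$, and (6) shows that $R$ is free at $z$.

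The density of $Z\pm z_R$ with respect to $Z$ is at most 3 where $|\langle z,z_R\rangle|\le1$. Hence, for large $n$,
$$P(Z\pm z_R\notin\Omega_R)\le3P(Z\notin\Omega_R)+1/n.$$
If $z\notin\Omega_R$, one of the $m(z)$ knot-points has $\omega_R(u_i)\neq0$. A knot-point can do this for at most $4^d$ boxes of each shape, and there are at most $(\ell+1)^d$ shapes of volume $2^{-\ell}$. By (13), the expected number of boxes of volume $2^{-\ell}$ that are not free is therefore $\lesssim J$.

**Free boxes exclude spikes:** Let $I_j(t)$ be the dyadic interval of length $2^{-j}$ that contains $t$. Let $j^*(t)$ be the least $j$ for which it has a right neighbor. Let $\mathcal X_\ell$ be the union of the boxes of volume $2^{-\ell}$ that are not free, together with the set $\{x:\sum_ij^*(x_i)>\ell\}$. The latter set has measure $\lesssim2^{-\ell}$, so
$$E|\mathcal X_\ell|\lesssim J2^{-\ell}. \tag{15}$$

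Let $x\notin\mathcal X_\ell$ and $|\mathbf j'|>\ell+d$. Put $\bar j_i=(j_i'-1)_+$. We can choose $\mathbf j$ with $|\mathbf j|=\ell$ and $\min\{\bar j_i,j^*(x_i)\}\le j_i\le\bar j_i$. We claim that in each coordinate, with $I=I_{j_i}(x_i)$,
$$|\Delta_{j_i'}\phi_{u_i}(x_i)|\le C|I|^{-1}\Big|\int\psi_I\phi_{u_i}\Big|. \tag{16}$$
The left side is zero unless $j_i'=0$ or $u_i\in I$. In both cases $\int\psi_I\phi_{u_i}=\int_{I\cup I^+}\phi_{u_i}$. Since $\phi_{u_i}\ge0$, the left side is at most $C$ times the average of $\phi_{u_i}$ over $I_{\bar j_i}(x_i)$. If $j_i=\bar j_i$, this is its average over $I$. Otherwise $I^+$ is nonempty, and the average over $I^+$ is at least as large because $\phi_{u_i}$ is nondecreasing. This proves (16).

The box $R=\prod_iI_{j_i}(x_i)$ is free. Multiplying (16) over the coordinates gives
$$|\Delta_{\mathbf j'}\phi_u(x)|\le C2^{\ell/2}(\log n)\,|\omega_R(u)|.$$
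For $v=g-g'$ with $g,g'\in\mathcal N$, (14) now yields $|\Delta_{\mathbf j'}v(x)|\lesssim2^{\ell/2}$.

On the good event, $\|v\|\lesssim1$ and $V(v)\lesssim B$. Lemma 1 then gives $\|\Pi_{2^{\ell+d}}v\|_\infty\lesssim2^{\ell/2}$ and $\|v-\Pi_nv\|_\infty\lesssim1$. Only a power of $\log n$ indices $\mathbf j'$ lie between these two projections. So $\Gamma^2\lesssim2^{\ell}$ outside $\mathcal X_\ell$, uniformly in $\ell$.

Lemma 1 with $K=N$ also gives $\Gamma^2\lesssim N$ everywhere. Hence
$$\int\Gamma^2\lesssim1+\sum_{0\le\ell\le\log_2N}2^\ell|\mathcal X_\ell|.$$
The theorem follows from (15) and Markov's inequality. $\Box$

## 8 Inference for non-pathwise differentiable curves and other nonlinear features

Write $x=(y,w)$ with $y\in[0,1]^{d_1}$ and $1\le d_1\le d$. We consider a curve $y\mapsto\Psi_y(Q_0)$.

**Assumption A4:** $\Psi_y(Q)$ is real valued, measurable in $y$, and continuous in $Q$ for the supremum norm. For $\|v\|_\infty\le1$,
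$$|\Psi_y(Q_0+v)-\Psi_y(Q_0)-\dot\Psi_y(v)|\le M\|v\|_\infty^2,\qquad\dot\Psi_y(v)=\int h_y(w)v(y,w)\,dw. \tag{17}$$
Here $h_y(w)$ is jointly measurable, $\int h_y^2\le M$ and $|\int h_y|\ge1/M$. If $d_1=d$, there is no integration over $w$.

For large enough $M$, A4 holds for the following curves.

- The function itself: $\Psi_y(Q)=Q(y)$.
- The dose-response curve in the regression examples: $\Psi_y(Q)=E\,b'(Q(y,W))$, where $W$ denotes the remaining covariates.
- The conditional survival probability at a fixed $t_0\in(0,1]$: $\Psi_y(Q)=\exp(-\int_0^{t_0}e^{Q(y,t)}dt)$.

**Theorem 4.** *Assume A1–A4 and (2). Let $c$ be the $(1-\alpha)$-quantile of $\chi_1^2$, and let $I_n(y)=\Psi_y(\mathcal C_n(c))$. The following hold uniformly over $\mathcal M_M$.*

*(a) If $\lambda_n\to0$, then $\liminf_n\inf_yP\{\Psi_y(Q_0)\in I_n(y)\}\ge1-\alpha$.*

*(b) If $\lambda_n=o(n^{1/(2k+3)})$, then*
$$\int\big(1-\alpha-P\{\Psi_y(Q_0)\in I_n(y)\}\big)_+\,dy\to0.$$

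*(c) With high probability, $\int|I_n(y)|^2dy\lesssim J/n$.*

For $\lambda_n=n^{1/(2k+3)}/\log n$, part (b) applies and the root mean square length is $\lesssim n^{-(k+1)/(2k+3)}$.

**Proof:** By (3), (8) and (17), on the good event,
$$\sup_y\sup_{g\in\mathcal N}\Big|\sqrt n\{\Psi_y(Q_0+g/\sqrt n)-\Psi_y(Q_0)\}-\dot\Psi_y(g)\Big|=o(\sqrt J). \tag{18}$$
Part (c) follows from (18), Theorem 3 and the Cauchy–Schwarz inequality.

**Small errors can be absorbed:** Fix $t<c$. Suppose that on the good event some $g$ satisfies
$$\Lambda_Z(g)\le t+o(1),\qquad\dot\Psi_y(g)=o(\sqrt J), \tag{19}$$
with deterministic $o(\cdot)$ terms. We show that then $\Psi_y(Q_0)\in I_n(y)$ for large $n$.

Let $\kappa$ be smooth and compactly supported, with $\kappa(0)=1$. Put $v(x)=\sqrt J\,\kappa(J(x_1-y_1))$. Then $\|v\|\le C$ and $|\dot\Psi_y(v)|\ge\sqrt J/M$. Taylor's formula with integral remainder gives $V(v)\le CJ^{k+1/2}=C/\tau$.

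Let $\theta_n\to0$ slowly enough. By Lemma 2(a) and (10), the segment $\{Q_0+(g+\theta v)/\sqrt n:|\theta|\le\theta_n\}$ lies in $\mathcal C_n(c)$. By (18) and (19), $\Psi_y-\Psi_y(Q_0)$ has opposite signs at its two ends. It therefore vanishes somewhere on the segment.

**Proof of (a):** By Lemmas 4 and 2(d), (19) holds with probability at least $P(\chi_1^2\le t)$. Let $t\uparrow c$.

**Proof of (b):** Now $1+\lambda=o(J)$. Put $\delta=\{(1+\lambda)J\}^{1/4}$, so that $\delta=o(\sqrt J)$ and $1+\lambda=o(\delta^2)$. Let $H_y^\pm$ be the closed set of $z$ for which some minimizer $g_z$ has $\pm\dot\Psi_y(g_z)\le\delta$.

Fix bounded measurable versions of a basis of $\mathcal H$, so that $\dot\Psi_y$ is defined on $\mathcal H$. Since $f^\circ$ is odd, $P\{\pm\dot\Psi_y(f^\circ(Z))\le0\}\ge1/2$. On the event (8), Lemma 2(d) and (5) give $\|g_Z-f^\circ(Z)\|^2\le C(1+\lambda)$. Hence
$$\int\dot\Psi_y(g_Z-f^\circ(Z))^2\,dy\le C(1+\lambda).$$
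Markov's inequality and Fubini's theorem yield
$$\int\big(\tfrac12-P(Z\in H_y^\pm)\big)_+dy\le C(1+\lambda)/\delta^2+n^{-2}\to0.$$

The Gaussian isoperimetric inequality (Borell, 1975) states that
$$P\{\operatorname{dist}(Z,H)\le\sqrt t\}\ge\Phi\big(\Phi^{-1}(P(Z\in H))+\sqrt t\big),$$
where $\Phi$ is the standard normal distribution function. So, for $y$ outside a set of vanishing measure, $Z$ is within $\sqrt t$ of both $H_y^+$ and $H_y^-$ with probability at least $P(\chi_1^2\le t)-o(1)$.

In that case, by Lemma 2(b), the convex set $\{\Lambda_Z\le t\}$ contains a function with $\dot\Psi_y\le\delta$ and a function with $\dot\Psi_y\ge-\delta$. It thus contains one with $|\dot\Psi_y|\le\delta$, which is (19). Let $t\uparrow c$. $\Box$

The absorption step has three further consequences.

**Empirical covariate distribution:** Parts (a) and (b) hold for the dose-response curve when $I_n(y)$ is computed from $\Psi_{n,y}(Q)=n^{-1}\sum_ib'(Q(y,W_i))$. To see this, put $\mathbb G_n=\sqrt n(P_n-P_0)$. For $g\in\mathcal N$,
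$$\sqrt n(\Psi_{n,y}-\Psi_y)(Q_0+g/\sqrt n)=\mathbb G_nb'(Q_0(y,\cdot))+n^{-1/2}\mathbb G_n\{b''(Q_0)g\}(y,\cdot)+o(\sqrt J).$$
The first term is $O_P(1)$. Split $g$ into $\Pi_Ng$ and $g-\Pi_Ng$. Use $\sum_ie_i^2\lesssim N$ for the first part and Hoeffding's inequality for the second. For each $y$, the middle term is then $\lesssim(\sqrt{NJ}+BN^{-k})/\sqrt n$ with high probability, which tends to zero by (3). The absorption step is therefore unaffected.

**Optimal length at every point:** Let $\lambda_n\to0$ and $K=J(\log n)^p$, with $p$ large. The interval $\{\Pi_KQ(x):Q\in\mathcal C_n(c)\}$ has length $\lesssim n^{-k/(2k+1)}$ at every $x$, by Lemma 1 and (8). It also covers $Q_0(x)$ with asymptotic probability at least $1-\alpha$, uniformly in $x$. Indeed, (4) gives $\sqrt n\|Q_0-\Pi_KQ_0\|_\infty=o(\sqrt J)$, and $\|v-\Pi_Kv\|_\infty=o(\sqrt J)$ for the function $v$ above. So the proof of (a) applies to the linear map $g\mapsto\Pi_Kg(x)$.

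**General smooth features when $k\ge2$:** Fix $P_0$ and let $\lambda_n\to0$. Let $\Psi$ be real valued and continuous in supremum norm. Suppose that it satisfies the remainder bound in (17) for some linear $\dot\Psi$ that is not identically zero on $D^{(k)}$. Then $\Psi(\mathcal C_n(c))$ has asymptotic coverage at least $1-\alpha$. Here $N\lesssim n^{7/25+\eta}$, so the remainder in (18) is $o(1)$. The proof of (a) applies with any fixed $v$ for which $\dot\Psi(v)\ne0$.

## 9 Sharpness of the critical value, the undersmoothing and the width

**Theorem 5.** *Consider regression with standard normal errors and uniform design. Assume (2), and fix $c>0$.*

*(a) Let $\lambda_n\to0$ and $\Psi(Q)=\int Q\,dx$. The coverage of $\Psi(\mathcal C_n(c))$ tends to $P(\chi_1^2\le c)$.*

*(b) Suppose that $\liminf\lambda_n>0$. For some $M$ there are distributions in $\mathcal M_M$ and linear maps into $\mathbb R^2$, both depending on $n$, whose coverage tends to zero.*

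*(c) There is a $p$ such that, if $\lambda_n\ge(\log n)^p$, the same failure occurs for evaluation at suitable points $x_n$.*

*(d) Suppose that an interval for $Q_0(x)$ has asymptotic coverage at least $1-\alpha$, uniformly over $V(Q_0)\le1$. Let $\theta_n\downarrow0$. Under $Q_0=0$, its length is at least $\theta_nn^{-k/(2k+1)}$ with probability at least $1-2\alpha-o(1)$.*

**Proof:** (a) Here $a=1$, and the constant function 1 lies in $\mathcal H$. If $g\in D^{(k)}$ has $\int g=0$, then (6) and (7) give $\Lambda_Z(g)^{1/2}\ge|\langle Z,1\rangle|-\tau$. By (10), the coverage is at most $P(\chi^2_1\le c)+o(1)$. Theorem 2 gives the reverse inequality.

(b) Take distinct $u,u'\in(0,1)^d$ with $|u-u'|\le n^{-2}$, and let $Q_0=\frac M2(\phi_u-\phi_{u'})$. Let $\Psi(Q)=(\nu\{u\},\nu\{u'\})$. This is well defined and linear, because on $(0,1)^d$ the measure $\nu$ is the distributional derivative $\partial_1^{k+1}\cdots\partial_d^{k+1}Q$.

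If $\Psi(g)=0$, removing the two atoms shows that $\tau V(g_0+g)\ge\tau V(g)+\lambda M$. By (6) and (7),
$$\Lambda_Z(g)\ge2\lambda M-2\|r(Z)\|\,\|g_0\|.$$
The last term tends to zero in probability, since $\|g_0\|\le Cn^{-3/2}$ and $\|r(Z)\|\lesssim\sqrt N$. Choose $M$ with $2M\liminf\lambda_n>c$, and apply (10).

(d) This is the usual two point argument; compare Low (1997). Let
$$Q_1(x')=\theta_nn^{-k/s}\kappa\big(n^{1/s}(x_1'-x_1)\big).$$
Then $V(Q_1)\le C\theta_n$ and $n\|Q_1\|^2\le C\theta_n^2$. The total variation distance between the laws of the sample under $0$ and under $Q_1$ therefore tends to zero. Under $Q_0=0$, the interval contains both $0$ and $Q_1(x)$ with probability at least $1-2\alpha-o(1)$.

(c) Under $Q_0=0$, Theorem 3 and (8) give $\int\sup_{Q\in\mathcal C_n(c)}Q(x)^2dx\lesssim J/n$ with high probability. By Markov's inequality and Fubini's theorem, there are points $x_n$ such that, with probability tending to one,
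$$\sup_{Q\in\mathcal C_n(c)}|Q(x_n)|\le(\log n)^Cn^{-k/s}\lambda^{-1/s}.$$
The same holds under the function $Q_1$ of part (d), centered at $x_n$ and with $\theta_n=1/\log n$. If $p>s(C+1)$, the right side is smaller than $Q_1(x_n)$. $\Box$

The pair of functions in (d) also shows that no estimator attains the rate $n^{-(k+1)/(2k+3)}$ at a given point uniformly over a ball of $D^{(k)}$, even up to logarithmic factors. An exceptional set, as in Theorem 4(b), is unavoidable at that rate.

## 10 Summary and concluding remarks

**One likelihood set for all linear features:** Under A1–A3, the undersmoothed HAL likelihood of order $k\ge1$ can be profiled and compared with $\chi^2$ quantiles, as in a parametric model. The resulting inference is asymptotically valid for every linear feature, and for the smooth nonlinear features of Section 8.

**How much to undersmooth:** Within the range (2), uniform validity for all linear features on all balls holds exactly when $\lambda_n\to0$. For curves, validity at most points holds as soon as $\lambda_n=o(n^{1/(2k+3)})$. Neither condition depends on the dimension.

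**What is not proved:** We bound the likelihood ratio statistic but do not identify its limit for irregular features, so the intervals may be conservative. The results are asymptotic for fixed $d$, and for $k=1$ our bound on the approximation error decays slowly. They concern the penalized estimator over all knot-points with a deterministic penalty. Zero order splines, screened sets of knot-points, cross-validated penalties and misspecified losses are not covered.

## Notation Index

- $V$: the $k$-th order sectional variation norm (Section 2.1).
- $\Lambda_n$, $\mathcal C_n(c)$: the penalized likelihood ratio and its sublevel set (Section 2.3).
- $\tau,J,B,N,\eta$: the scales (Section 2.3); $s=2k+1$.
- $\Pi_K$, $\mathcal E_K$, $\rho_{K,u}$: the sparse grid projection, its range, and the remainder of $\phi_u$ (Section 3).
- $G_z$, $\Lambda_z$, $g_z$, $f(z)$, $r(z)$: the Gaussian criterion, likelihood ratio, minimizer, projected fit and residual (Section 4).
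- $\mathcal N$: the set $\{\Lambda_Z\le\log^2n\}$ (Section 4).

## Appendix: Proof of Lemma 5

**Embedding one summand:** We use a vector form of the embedding of Dubins (1968). Take finite partitions $\mathcal G_j$ of $\mathbb R^D$ that start from the trivial one, split each cell into at most two cells at each step, and generate the Borel sets. Given the current cell, $E(\xi_1\mid\mathcal G_{j+1})$ takes at most two values. They lie on a line through $E(\xi_1\mid\mathcal G_j)$.

Run a standard Brownian motion along this line until it hits one of the two values, and pass to the corresponding cell. If the values coincide, choose the next cell by an independent draw, using no time. Let $T_j$ be the time used by the first $j$ steps, and let $T=\lim T_j$.

This gives a continuous martingale whose quadratic variation has rate $\theta_t\theta_t^\top1\{t<T\}$, for unit vectors $\theta_t$. It is bounded up to each $T_j$. The Burkholder–Davis–Gundy, Doob and Jensen inequalities give $ET_j^p\le C_pE|\xi_1|^{2p}$, with $C_p$ free of $D$. Hence $ET^p\le C_pc_p\beta^{2p}$. By martingale convergence, the terminal value has the law of $\xi_1$.

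**The coupling:** Add $n$ independent copies and divide by $\sqrt n$. The rate of quadratic variation $\Sigma_t$ is then an average of $n$ i.i.d. positive semidefinite matrices of norm at most 1. Put $\bar\Sigma_t=E\Sigma_t$, so that $\int_0^\infty\bar\Sigma_t\,dt=I$.

On an enlarged probability space there is a $D$-dimensional Brownian motion $\mathbb B$ with
$$n^{-1/2}\sum_i\xi_i=\int_0^\infty\Sigma_t^{1/2}\,d\mathbb B_t.$$
The vector $Z=\int_0^\infty\bar\Sigma_t^{1/2}\,d\mathbb B_t$ is standard Gaussian. In any unit direction, the difference of the two integrals has quadratic variation at most
$$\Xi=\int_0^\infty\|\Sigma_t^{1/2}-\bar\Sigma_t^{1/2}\|_{op}^2\,dt.$$
Let $\Omega=\{\Xi\le n^{2\eta-1}\beta^2\}$. The exponential martingale inequality gives the stated tail bound. It remains to show that $P(\Omega)\to1$.

**Concentration of the square root:** Fix $t$ and drop it from the notation. We have
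$$\Sigma^{1/2}-\bar\Sigma^{1/2}=\frac1\pi\int_0^\infty\sqrt x\,R_x\,dx,\qquad R_x=(\bar\Sigma+x)^{-1}-(\Sigma+x)^{-1}.$$
Always $\|R_x\|_{op}\le\min(x^{-1},x^{-2})$. Put $x_0=n^{-1}\log^2n$. For $x\ge x_0$, consider
$$H_x=(\bar\Sigma+x)^{-1/2}(\Sigma-\bar\Sigma)(\bar\Sigma+x)^{-1/2}.$$
The matrix Bernstein inequality applies with $R=\sigma^2=1/(nx)$. It gives $\|H_x\|_{op}\le\frac12\sqrt{x_0/x}$, outside an event of probability at most $2n\exp(-\frac1{10}\log^2n)$. When this bound holds,
$$\|R_x\|_{op}\le x^{-1}\|I-(I+H_x)^{-1}\|_{op}\le\sqrt{x_0}\,x^{-3/2}.$$
Thus $(E\|R_x\|_{op}^2)^{1/2}\le2\sqrt{x_0}\,x^{-3/2}$ for $x_0\le x\le n$ and large $n$. By Minkowski's inequality,
$$\big(E\|\Sigma^{1/2}-\bar\Sigma^{1/2}\|_{op}^2\big)^{1/2}\le\int_0^{x_0}x^{-1/2}dx+\int_{x_0}^n\frac{2\sqrt{x_0}}x\,dx+\int_n^\infty x^{-3/2}dx\le\frac{C\log^2n}{\sqrt n}.$$

**Conclusion:** Use this bound for $t\le n^\eta\beta^2$. For larger $t$, use
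$$E\|\Sigma_t^{1/2}-\bar\Sigma_t^{1/2}\|_{op}^2\le4P(T>t).$$
By the moment bound on $T$ with $p$ large, the integral over this second range is $O(\beta^2/n)$. Therefore $E\Xi\le Cn^{\eta-1}\beta^2\log^4n$. Markov's inequality gives $P(\Omega^c)\le Cn^{-\eta}\log^4n$. $\Box$
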